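# On repeated staircase mechanisms in local differential privacy: the exact rate of information recovery and the cost of symmetry

Claude

*Autonomous unpublished manuscript*

**Abstract.** A single symmetric staircase mechanism cannot recover the Fisher information of a model with a continuously distributed score, however weak the privacy constraint. We ask what happens when the same individual makes several releases, each chosen in the light of the previous ones. For a scalar parameter and every level $\alpha>0$, we prove that the smallest amount of information still missing after $n$ symmetric releases is
$$\big(1+3\tanh^2(\alpha/6)\big)^{-n+o(n)}.$$
Asymmetric releases achieve a strictly better rate at every level, including levels at which a symmetric mechanism is exactly optimal for one release. For $\alpha\le1$ we find their exact rate and the optimal degree of asymmetry, neither of which depends on the model. When privacy levels are added over the releases, symmetry multiplies the required budget by about $3.78$. This factor disappears when privacy is measured on the whole transcript. The results extend to parameters of any dimension. They also give the exact mean squared error exponent of the twenty questions game with noisy answers.

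*Keywords: local differential privacy, Fisher information, staircase mechanism, adaptive composition, noisy search*

*MSC2020 subject classifications: Primary 62B10, 62L05; secondary 68P27, 94A24*

## 1 Introduction

Sensitive data are often requested more than once from the same person. Differential privacy [8] accommodates this through composition: the privacy level of a sequence of releases is at most the sum of their levels. In the local model, where individuals randomize their own data, each release has a substantial statistical cost [7]. It is therefore natural to ask how fast information accumulates over the releases, and which mechanisms make it accumulate fastest.

For a single release, the theory is well developed. Steinberger [21] showed that efficient estimation reduces to maximizing the Fisher information over privacy mechanisms. It suffices to search among staircase mechanisms, as proved in [16] for finite alphabets and in [2] for continuous ones. Recently, [12] identified the optimal staircase for binary testing. For a Gaussian mean and $\alpha\le1.04$, randomized response applied to a sign is exactly optimal [18].

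Amorino and Gloter [1] isolated the symmetry behind this last example, namely invariance under the exchange of the two values $1$ and $e^\alpha$ of a staircase. They showed that asymmetry is negligible as $\alpha\to0$. They also constructed asymmetric mechanisms, tuned by a parameter $c$, which recover the full Fisher information as $\alpha\to\infty$. Symmetric mechanisms do not.

We ask whether repetition can replace asymmetry. Suppose that one individual answers a sequence of adaptively chosen symmetric mechanisms. At what rate is the Fisher information recovered, and how much is lost by insisting on symmetry? We obtain three answers.

- Theorem 1 gives the exact rate for symmetric releases, for every $\alpha$ and in every dimension.
- Theorem 2 shows that asymmetry strictly improves this rate for every $\alpha$. For $\alpha\le1$ it gives the optimal rate and the optimal $c$ in closed form. For $\alpha>1$ we obtain only bounds on the asymmetric rate.
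- Theorem 3 gives the exact cost of symmetry for a fixed total budget.

A symmetric release is a yes/no question answered through a binary symmetric channel, so the problem is also one of noisy search. Probabilistic bisection goes back to Horstein [13] and to Burnashev and Zigangirov [5]. It is optimal for the posterior entropy [14] and converges geometrically [23]. The missing Fisher information, however, is a mean squared error, and for this loss the upper and lower bounds of [5, 22] have different exponents; see also [6]. As $\alpha\to0$, they place the exponent between about $\alpha^2/24$ and $\alpha^2/4$. The exponent of Theorem 1 is equivalent to $\alpha^2/12$.

This exponent is a value of Gallager's function $E_0$ [10]. The function appears as a converse bound in Merhav's work on parameter transmission without feedback [19]. It also appears in Sahai's uncertainty-focusing bound [20], which is attained there for erasure channels and for channels with positive zero-error capacity. Our lower bound on the missing information adapts these ideas and a Hölder argument of Arıkan [3]. The main new ingredient is a protocol that attains it. We are not aware of an earlier one for the binary symmetric channel.

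Section 2 sets up the problem. Section 3 states the results and describes the protocol, and Section 4 contains the proofs.

## 2 Problem formulation

We consider one individual holding a datum $X$ in an open subset $\mathcal X$ of a Euclidean space. A mechanism of level $\alpha$ is a Markov kernel with a density $q(x,z)$ such that $q(x,z)\le e^\alpha q(x',z)$ for all $x,x',z$.

### 2.1 Staircase mechanisms and their repetition

We use the framework of [1, 2]. Let $\mathcal E$ be the set of measurable functions $r:\mathcal X\to\{1,e^\alpha\}$, and write $r(x)$ for the jointly measurable evaluation map. A measure $\mu$ on $\mathcal E$ with $\int r(x)\,\mu(dr)=1$ for almost every $x$ defines the staircase mechanism
$$q^{(\mu)}(x,dr)=r(x)\,\mu(dr).$$
It is *symmetric* if $\mu$ is invariant under $T(r)=e^\alpha+1-r$. In that case, integrating $r+T(r)$ gives $\mu(\mathcal E)=2/(1+e^\alpha)$.

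We need two examples. The *binomial mechanism* for a set $K$ gives mass $1/(1+e^\alpha)$ to each of $1+(e^\alpha-1)\mathbf 1_K$ and its image under $T$. We call these outputs "yes" and "no". This mechanism is symmetric.

The *partition mechanism* is a form of unary encoding [24]. Given a finite partition of $\mathcal X$ and $c\in(0,1)$, attach independent Bernoulli$(c)$ variables $\xi_C$ to the atoms $C$. Let $\mu$ be the law of $\sum_Ce^{\alpha\xi_C}\mathbf 1_C$, divided by $1+c(e^\alpha-1)$. As in [1], $c$ is the proportion of patterns that take the high value at a given point, and $c=1/2$ gives a symmetric mechanism. Set
$$\Lambda(t)=\log(1-c+ce^{t\alpha}),\qquad \psi(t)=\Lambda(t)/t.$$
Given $X=x$, the coordinates $\xi_C$ of the output are independent, and
$$\mathbb E_x\big[e^{t\alpha\xi_C}\big]=\begin{cases}e^{\Lambda(1+t)-\Lambda(1)}&\text{if }x\in C,\\ e^{\Lambda(t)}&\text{if }x\notin C.\end{cases}\tag{1}$$

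**Definition 1.** A *protocol with $n$ releases* starts from a public seed $Z_0$, independent of $X$. For $t=1,\dots,n$, a level $\alpha_t\ge0$ and a mechanism of level $\alpha_t$ are chosen measurably from $(Z_0,\dots,Z_{t-1})$. The mechanism is applied to $X$ and produces $Z_t$. The output is the transcript $Z=(Z_0,\dots,Z_n)$. The protocol is *symmetric* if all the chosen mechanisms are symmetric staircase mechanisms.

Taking $\alpha_t=0$ allows a protocol to stop early. If an atom of a partition is negligible, its coordinate $\xi_C$ is drawn from the seed.

### 2.2 Parametric models and missing information

Let $\mathcal P=(P_\theta)_{\theta\in\Theta}$, with $\Theta\subset\mathbb R^d$, be dominated by the Lebesgue measure. Fix an interior point $\theta_0$.

**Assumption 1.** The model is differentiable in quadratic mean at $\theta_0$, with score $S=s_{\theta_0}(X)$. Under $P_{\theta_0}$, the law of $S$ is not singular with respect to the Lebesgue measure on $\mathbb R^d$, and it has finite moments of all orders.

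This assumption is in force throughout. It covers, for instance, the Gaussian location model in any dimension and the logistic and Cauchy location models.

By [21, Lemma 3.1], the model obtained after applying a protocol $q$ is differentiable in quadratic mean, with score $\mathbb E[S\mid Z]$. The *missing information* is therefore
$$\mathcal L(q):=\operatorname{tr}\big(\mathcal I_{\theta_0}(\mathcal P)-\mathcal I_{\theta_0}(q\circ\mathcal P)\big)=\min_{\widehat S}\ \mathbb E\big|S-\widehat S(Z)\big|^2 .\tag{2}$$
We write $L_n(\alpha)$ for the infimum of $\mathcal L(q)$ over protocols with $n$ releases of level $\alpha$, and $L_n^{\rm sym}(\alpha)$ for the infimum over the symmetric ones. As in [1, 21], protocols may depend on $\theta_0$.

## 3 Main results

Set
$$\rho=\frac2d,\qquad \tau=\frac1{1+\rho}=\frac d{d+2}.$$
All our rates are expressed through the function
$$G(\alpha,c):=\psi(1)-\psi(\tau)=\log\frac{1+c(e^\alpha-1)}{\big(1+c(e^{\tau\alpha}-1)\big)^{1/\tau}} .$$
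We put $G_{\rm sym}(\alpha)=G(\alpha,1/2)$ and $G_{\max}(\alpha)=\max_{c\in[0,1]}G(\alpha,c)$. These quantities limit what one release can gain.

**Proposition 1.** *There is $c_0>0$, depending only on the model and on $\theta_0$, such that*
$$\mathcal L(q)\ge c_0(1+g)^{-\rho}e^{-g}$$
*whenever $\sum_tG_{\max}(\alpha_t)\le g$ along every transcript of $q$. If $q$ is symmetric, it suffices that $\sum_tG_{\rm sym}(\alpha_t)\le g$.*

Since $G_{\rm sym}$ is bounded, no fixed number of symmetric releases recovers the full information as $\alpha\to\infty$. Our first theorem shows that the exponent in Proposition 1 is exact.

**Theorem 1.** *For every $\alpha>0$ and $d\ge1$,*
$$\lim_{n\to\infty}-\frac1n\log L_n^{\rm sym}(\alpha)=G_{\rm sym}(\alpha)=\log\cosh\frac\alpha2-\frac1\tau\log\cosh\frac{\tau\alpha}2 .$$
*For $d=1$, the limit equals $\log\big(1+3\tanh^2(\alpha/6)\big)$.*

**Remark 1.** The proof uses only the right-hand side of (2). It therefore applies to locating a uniform point of $[0,1]$ with $n$ adaptive yes/no questions, each answered wrongly with probability $1/(1+e^\alpha)$, independently. The optimal mean squared error is $(1+3\tanh^2(\alpha/6))^{-n+o(n)}$, and the upper bound holds uniformly in the point.

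### 3.1 Asymmetric releases

We first locate the best value of $c$.

**Lemma 1.** *The function $G(\alpha,\cdot)$ has the unique maximizer*
$$c^*(\alpha)=\frac{\tau(e^\alpha-1)-(e^{\tau\alpha}-1)}{(1-\tau)(e^\alpha-1)(e^{\tau\alpha}-1)}\in\Big(\frac1{1+e^\alpha},\frac12\Big),$$
*and it is strictly decreasing on $[c^*,1]$. Moreover, $G_{\max}(\alpha)/\alpha^2$ is non-increasing in $\alpha$, and $G_{\max}(\alpha)\le(1-\tau)\min(\alpha,\alpha^2/8)$.*

**Theorem 2.** *For every $\alpha>0$ and $d\ge1$,*
$$G_{\rm sym}(\alpha)<\liminf_{n\to\infty}-\frac1n\log L_n(\alpha)\le\limsup_{n\to\infty}-\frac1n\log L_n(\alpha)\le G_{\max}(\alpha).$$
*If $\alpha\le1$, the limit exists and equals $G_{\max}(\alpha)$. It is attained using binomial mechanisms and partition mechanisms with parameter $c^*(\alpha)$.*

For $d=1$, put $v=e^{\alpha/3}$ and $u=\sinh^2(\alpha/6)$. Substitution gives
$$c^*=\frac{v+2}{2(v^2+v+1)},\qquad e^{G_{\rm sym}}=\frac{1+4u}{1+u},\qquad e^{G_{\max}}=\frac{(1+4u/3)^3}{1+u}.\tag{3}$$

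**Remark 2.** For a Gaussian mean and $\alpha\le1$, a symmetric mechanism is exactly optimal when $n=1$ [18]. By Theorem 2, symmetric protocols are suboptimal by a factor exponential in $n$. By (3), the gap between the two exponents is equivalent to $\alpha^4/243$ as $\alpha\to0$.

**Remark 3.** Some restriction on $\alpha$ is needed in the second part of Theorem 2. For two inputs $x,x'$, the pair of laws of the transcript is a randomization of the pair given by $n$ independent binary randomized responses [17]. The common mass of the two laws is thus at least $\cosh(\alpha/2)^{-n+o(n)}$. Applying this to two independent copies of $X$ in (2) bounds the exponent by $\log\cosh(\alpha/2)\sim\alpha/2$ as $\alpha\to\infty$. For $d=1$, however, $G_{\max}(\alpha)\sim2\alpha/3$. We do not know the exact asymmetric rate for $\alpha>1$.

### 3.2 A fixed total budget

We now fix a total budget $\beta$ and leave the number of releases free.

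**Theorem 3.** *Let $L(\beta)$ be the infimum of $\mathcal L(q)$ over one of the classes below.*

1. *For symmetric protocols with $\sum_t\alpha_t\le\beta$ along every transcript,*
$$\lim_{\beta\to\infty}-\frac1\beta\log L(\beta)=\kappa_d:=\max_{\alpha>0}\frac{G_{\rm sym}(\alpha)}\alpha .$$
2. *For symmetric protocols whose transcript is a mechanism of level $\beta$, the limit is $2/(d+2)$. It is the same for the class of all mechanisms of level $\beta$.*

Numerically, $\kappa_1\approx0.1763$, attained at $\alpha\approx4.37$. For a scalar parameter, symmetric releases whose levels are added thus need about $(2/3)/\kappa_1\approx3.78$ times the budget of one asymmetric release.

The benchmark exponent $2/3$ is familiar from the variance of staircase noise [11]. The distinction between the two ways of counting privacy is the one studied in [15] under the name of compositionality.

### 3.3 Construction of the protocol

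The protocol works under the following condition.

**Definition 2.** The pair $(\alpha,c)$ is *admissible* if there is $\sigma\in(0,\min(\tau,1/2))$ such that, with $\gamma=\rho\sigma/(1-\sigma)$,
$$\log\cosh\frac\alpha2-\log\cosh\frac{(1-2\sigma)\alpha}2\ \ge\ G(\alpha,c),\tag{A1}$$
$$\psi(\tau)-\psi(\sigma)\ \ge\ \zeta:=\Lambda\big((1+\gamma)\tau\big)-(1+\gamma)\Lambda(\tau).\tag{A2}$$

Note that $\sigma<\tau$ is equivalent to $\gamma<1$, and that $\zeta\ge0$ by convexity of $\Lambda$.

**Lemma 2.** *For every $\alpha>0$, the pair $(\alpha,c)$ is admissible for all $c$ in a neighbourhood of $1/2$. If $\alpha\le1$, the pair $(\alpha,c^*(\alpha))$ is admissible.*

Fix an admissible pair, a corresponding $\sigma$, and $\delta>0$. Put
$$\lambda=2e^\delta,\qquad\lambda_1=2e^{2\delta}.$$
The protocol also uses constants $M,H\ge1$ and an integer $k\ge1$, which are chosen in Section 4.4.

Let $\bar S$ be the projection of $S$ onto $[-R,R]^d$. Bisect this cube repeatedly, taking the coordinates in cyclic order. The resulting boxes are called *cells*, and $|C|$ is the number of bisections leading to the cell $C$. Then
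$$\operatorname{diam}(C)^2\le16dR^2\,2^{-\rho|C|}.\tag{4}$$
We write $x\in C$ when the value of $\bar S$ at $x$ lies in $C$.

The state of the protocol is a stack of *frames*. A frame consists of:

- a cell $K$, called its root;
- a partition $\mathcal C$ of $K$ into cells of depth $\ell(C):=|C|-|K|\le k$;
- a mass $m(C)>0$ for each $C\in\mathcal C$;
- a number $y>0$, which measures the doubt that $x\in K$.

Cells of depth $k$ are *terminal*, and $\ell^*$ denotes the largest depth in $\mathcal C$. A *new frame* on $K$ has $\mathcal C=\{K\}$, $m(K)=1$ and $y=1$. Initially the stack holds one new frame on the whole cube.

Each round begins with one release, determined by the top frame.

**(R1)** If $y\le1$, use the partition mechanism for $\mathcal C\cup\{K^c\}$, and set
$$m(C)\leftarrow m(C)\,e^{\tau\alpha\xi_C-\Lambda(\tau)}\quad(C\in\mathcal C),\qquad y\leftarrow y\,e^{\alpha\xi_{K^c}-\psi(\sigma)}.$$
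In the bottom frame, $y$ is not updated and stays equal to $1$.

**(R2)** If $y>1$, use the binomial mechanism for $K$. Multiply $y$ by $e^{-\alpha}$ after "yes" and by $e^\alpha$ after "no".

Three updates follow, in this order.

**(U1)** While the top frame has a non-terminal cell of mass $m>1$, replace that cell by its two halves, each of mass $m/\lambda$.

**(U2)** If $y^{1-\sigma}>H\lambda_1^{\rho\ell^*}$ in the top frame, delete this frame. This never happens to the bottom frame.

**(U3)** If the frame now on top has terminal cells of mass greater than $M$, take the first one, reset its mass to $1$, and put a new frame on that cell on top of the stack.

After $n$ rounds, $\widehat S$ is the centre of the root of the top frame.

Steps (R1) and (U1) form a random tree code. They shrink the cell containing $x$ at nearly the optimal rate, but they leave other candidates alive, possibly far away. Step (U3) commits to one candidate. The subsequent releases test this commitment through the coordinate $\xi_{K^c}$ while they continue to refine $K$, so the pure tests (R2) are rarely needed. Backtracking in a search tree is classical [9], and the separate treatment of $K^c$ is related to the special messages of [4].

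**Proposition 2.** *Let $(\alpha,c)$ be admissible and $g<G(\alpha,c)$. One can choose $\delta,M,H,k$ so that the protocol $q_n$ with $n$ rounds and $R=e^{\delta n}$ satisfies $\mathcal L(q_n)\le e^{-ng}$ for all large $n$.*

The constants in the construction are large, and we make no claim about its performance for small $n$.

## 4 Proofs

### 4.1 Proof of Proposition 1

The law of $S$ is not singular. Conditioning $P_{\theta_0}$ on a suitable event of probability $a>0$ therefore gives a probability $P_0\le P_{\theta_0}/a$ under which $S$ has a bounded density.

**Step 1: one release.** Let $\pi\ll P_0$ be a probability, and write $\|f\|=(\int f^\tau d\pi)^{1/\tau}$. Consider a mechanism of level $\alpha$ with density $q$ with respect to a measure $\nu$. We claim that
$$\int\|q(\cdot,z)\|\,\nu(dz)\ge e^{-G_{\max}(\alpha)},\tag{5}$$
and that $G_{\max}$ can be replaced by $G_{\rm sym}$ if the mechanism is symmetric.

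Let $f$ take values in $[1,e^\alpha]$, and write $\int f\,d\pi=1+c(e^\alpha-1)$ with $c\in[0,1]$. The concave function $t^\tau$ lies above its chord, so $\int f^\tau d\pi\ge1+c(e^{\tau\alpha}-1)$. Hence $\|f\|\ge e^{-G_{\max}(\alpha)}\int f\,d\pi$. By homogeneity this applies to $q(\cdot,z)$, and integrating in $z$ gives (5).

For a symmetric measure $\mu$, we use $r^\tau+T(r)^\tau=1+e^{\tau\alpha}$ and the convexity of $t^{1/\tau}$:
$$\int\|r\|\,\mu(dr)=\int\frac{\|r\|+\|T(r)\|}2\,\mu(dr)\ge\frac2{1+e^\alpha}\Big(\frac{1+e^{\tau\alpha}}2\Big)^{1/\tau}=e^{-G_{\rm sym}(\alpha)}.$$

**Step 2: the transcript.** Let $W_t(x)$ be the product of the densities of the first $t$ releases, and put $N_t=(\int W_t^\tau dP_0)^{1/\tau}$. Let $\nu$ now be the measure on transcripts built from the law of the seed and the successive reference measures. Write $g_t$ for $G_{\max}(\alpha_t)$, or for $G_{\rm sym}(\alpha_t)$ in the symmetric case.

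Apply Step 1 with $\pi$ proportional to $W_{t-1}^\tau P_0$. It shows that the integral of $e^{g_t}N_t$ over the $t$-th output is at least $N_{t-1}$. Since $N_0=1$, induction gives $\int e^{g_1+\dots+g_n}N_n\,d\nu\ge1$. Hence $\int N_n\,d\nu\ge e^{-g}$.

**Step 3: the mean squared error.** Let $\widehat S$ be any estimator and $h\in(0,1/2]$. For a fixed transcript $z$, put $D(x)=|s_{\theta_0}(x)-\widehat S(z)|^2+h^2$. Since $\tau/(1-\tau)=d/2$, Hölder's inequality gives
$$N_n\le\Big(\int W_nD\,dP_0\Big)\Big(\int D^{-d/2}\,dP_0\Big)^{\rho}.$$
As $S$ has a bounded density under $P_0$, the last integral is at most $C_1\log(1/h)$, uniformly in $z$. Integrating in $z$ and using (2), we get
$$\mathcal L(q)/a+h^2\ge e^{-g}\big(C_1\log(1/h)\big)^{-\rho}.$$
For $g$ above some $g_0$, the choice $h=e^{-g}$ gives the result. For smaller $g$, the hypothesis also holds with $g_0$ in place of $g$, and it suffices to decrease $c_0$. ∎

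### 4.2 Proof of Lemma 1

The derivative $\partial_cG$ has the sign of
$$\tau(e^\alpha-1)-(e^{\tau\alpha}-1)-c(1-\tau)(e^\alpha-1)(e^{\tau\alpha}-1),$$
which is the sign of $c^*-c$.

Write $c=1/(1+e^{\alpha t_0})$. Differentiation and Taylor's formula give
$$\Lambda''(t)=\frac{\alpha^2}4\operatorname{sech}^2\frac{(t-t_0)\alpha}2,\qquad \psi'(t)=\int_0^1u\,\Lambda''(tu)\,du,\tag{6}$$
$$G(\alpha,c)=\int_0^1\min(\rho t,1-t)\,\Lambda''(t)\,dt.\tag{7}$$
The derivative of (7) with respect to $t_0$ is positive at $t_0=0$ and negative at $t_0=1$. Thus $c^*$ corresponds to some $t_0\in(0,1)$, which is the stated range.

For fixed $t_0$, the ratio $G/\alpha^2$ is non-increasing in $\alpha$, and so is its supremum over $t_0$. The weight in (7) has integral $(1-\tau)/2$, whence $G\le(1-\tau)\alpha^2/8$. Finally, $\Lambda(\tau)\ge0$ and $\Lambda'\le\alpha$ give $G\le\Lambda(1)-\Lambda(\tau)\le(1-\tau)\alpha$. ∎

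### 4.3 Proof of Lemma 2

Put $\varphi(t)=\log\cosh(t\alpha/2)$. Since $\zeta=(1+\gamma)\tau\,[\psi((1+\gamma)\tau)-\psi(\tau)]$, condition (A2) holds strictly as soon as
$$(\tau-\sigma)\min_{[\sigma,\tau]}\psi'\ >\ \gamma(1+\gamma)\tau^2\max_{[\tau,(1+\gamma)\tau]}\psi'.\tag{8}$$

**Step 1: $c$ near $1/2$.** First let $c=1/2$. Put $b=\sqrt\tau\in[3^{-1/2},1)$ and $\sigma=(1-b)/2$, so that $\gamma=(1-b)^2/b^2<1$.

Here $G=\varphi(1)-\varphi(\tau)/\tau$, so (A1) reads $\varphi(b)/b^2\le\varphi(\tau)/\tau^2$. This holds strictly, because $\tau<b$ and $\varphi(t)/t^2=\int_0^1(1-u)\varphi''(tu)\,du$ is strictly decreasing.

By (6) with $t_0=0$, the function $\psi'$ is positive and decreasing on $(0,\infty)$. So (8) follows from $\tau-\sigma>\gamma(1+\gamma)\tau^2$, that is,
$$b^2-\frac{1-b}2>b^2(1-b)^2+(1-b)^4 .$$
On $[3^{-1/2},1)$ the left side increases and the right side decreases. At $b=3^{-1/2}$ they equal $0.122\ldots$ and $0.091\ldots$ respectively.

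Both conditions are therefore strict at $c=1/2$. By continuity they hold, with the same $\sigma$, for all nearby $c$.

**Step 2: $c=c^*$, $\alpha\le1$ and $d\ge2$.** Take $\sigma=(1-\tau)/3$. Since $\tau\ge1/2$, we have $\sigma\le1/6$, $\gamma\le1/5$ and $\tau-\sigma\ge1/3$. The bound $\tanh t\ge11t/12$ on $[0,1/2]$ and Lemma 1 give
$$\varphi(1)-\varphi(1-2\sigma)\ge\frac{11}{12}\cdot4\sigma(1-\sigma)\frac{\alpha^2}8\ge\frac{55}{54}(1-\tau)\frac{\alpha^2}8\ge G_{\max}(\alpha).$$
This is (A1).

By (6), $\psi'\le\alpha^2/8$ everywhere. Since $t_0\in(0,1)$ and $\operatorname{sech}^2t\ge1-t^2$, we also have $\psi'\ge\frac34\cdot\frac{\alpha^2}8$ on $[0,\tau]$. Now (8) follows from $\frac34\cdot\frac13>\frac6{25}$.

**Step 3: $c=c^*$, $\alpha\le1$ and $d=1$.** Take $\sigma=9/40$, so that $\gamma=18/31$. By (3),
$$e^{\alpha t_0}=v\,\frac{2v+1}{v+2}\le v^{4/3}.$$
The inequality holds because the derivative of $\log\frac{2v+1}{v+2}$ with respect to $\log v$ is $\frac{3v}{(2v+1)(v+2)}\le\frac13$. Hence $0<t_0\le4/9$, and $\psi'\ge\frac{77}{81}\cdot\frac{\alpha^2}8$ on $[0,1/3]$. Condition (8) follows from
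$$\frac{77}{81}\cdot\frac{13}{120}=0.1029\ldots>0.1019\ldots=\frac{98}{961}.$$

For (A1), we need $F(\alpha)\ge G_{\max}(\alpha)/\alpha^2$, where
$$F(\alpha)=\frac{\varphi(1)-\varphi(11/20)}{\alpha^2}=\int_{11/40}^{1/2}\frac{\tanh(\alpha t)}\alpha\,dt.$$
Both sides are non-increasing in $\alpha$. For $\alpha\le0.9$,
$$F(\alpha)\ge F(0.9)=0.08356\ldots>1/12\ge G_{\max}(\alpha)/\alpha^2.$$
For $0.9\le\alpha\le1$, formula (3) gives
$$F(\alpha)\ge F(1)=0.08276\ldots>0.08261\ldots=G_{\max}(0.9)/0.81\ge G_{\max}(\alpha)/\alpha^2.\qquad∎$$

### 4.4 Proof of Proposition 2

Fix the input $x$ and write $G=G(\alpha,c)$. We construct a potential that controls the error and whose expectation contracts by a factor $e^{-G+\delta}$ in every round.

**Step 1: the potential.** Let $\eta\in(0,1)$ be small. It is fixed in Steps 2 and 3 in terms of $\alpha,c,d,\sigma,\delta$ only, and the constants in $O(\eta)$ depend only on these quantities. Set
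$$A=3(e^\alpha M)^\rho,\qquad H=A/\eta,\qquad B=\eta^{-2}(e^\alpha H)^{\sigma/(1-\sigma)}.$$
For fixed $\eta$, the constant $B$ is proportional to $M^\gamma$, with $\gamma<1$. We can therefore choose $M$, and then $k$, so that
$$16B\le\eta M,\qquad e^\alpha M\le e^{\delta k},\qquad H\le e^{\rho\delta k}.\tag{9}$$

Put $w(C)=m(C)\lambda^{\ell(C)}$. For a frame with $x\in K$, let $C_x$ be its cell containing $x$, and define
$$\Phi=A^{-1}\,w(C_x)^{-\rho}\,\big(\eta+y^\sigma+\eta y^{1-\sigma}\big)\prod_{C\ne C_x}\big(1+\eta m(C)\big).$$
For a frame with $x\notin K$, define
$$\Phi=B\,V\,\big(y^{\sigma-1}+\eta y^{-\sigma}\big)\prod_{C}\big(1+\eta m(C)\big),\qquad V=\sum_C\lambda_1^{\gamma\ell(C)}\big(\eta+m(C)^{1+\gamma}\mathbf 1_{\{\ell(C)<k\}}\big).$$
Let $\Psi_t$ be the product of $\Phi$ over all frames of the stack after $t$ rounds. A new frame has $\Phi\le3/A$ if $x\in K$, and $\Phi\le8B$ otherwise. In particular $\Psi_0\le1$.

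A release multiplies each mass by at most $e^\alpha$, and it multiplies $y$ by a factor in $[e^{-\alpha},e^\alpha]$. At the time of a release, the top frame has non-terminal masses at most $1$ and, by (U3), terminal masses at most $M$. After (U1), every frame therefore has non-terminal masses at most $1$ and terminal masses at most $e^\alpha M$. By (9),
$$w(C)\le\lambda_1^{\ell(C)}\quad\text{after (U1).}\tag{10}$$

By (U2), every frame satisfies $y^{1-\sigma}\le H\lambda_1^{\rho\ell^*}$ between rounds. Since $\ell^*$ never decreases within a frame, $y^{1-\sigma}\le e^\alpha H\lambda_1^{\rho\ell^*}$ at all times. Consequently,
$$\Phi\ge B\eta^2\lambda_1^{\gamma\ell^*}y^{-\sigma}\ge1\quad\text{for every frame with }x\notin K.\tag{11}$$

**Step 2: the release.** Only the top frame changes. Primes denote values after the release and before (U1), and expectations are conditional on the past. We show that
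$$\mathbb E_x[\Phi']\le\big(e^{-G}+O(\eta)\big)\Phi .\tag{12}$$

*Case (R1), $x\in K$.* The factors of $\Phi'$ are independent. By (1), $\mathbb E_x[m'(C)]=m(C)$ for $C\ne C_x$. Since $1-\rho\tau=\tau$, (1) also gives
$$\mathbb E_x\big[w'(C_x)^{-\rho}\big]=w(C_x)^{-\rho}\,e^{(1+\rho)\Lambda(\tau)-\Lambda(1)}=e^{-G}\,w(C_x)^{-\rho}.$$
Moreover $\mathbb E_x[y'^{\,\sigma}]=y^\sigma$. As $y\le1$ and $\sigma<1/2$, we have $\eta y'^{\,1-\sigma}\le\eta e^\alpha y^\sigma$. Hence $\mathbb E_x[\Phi']\le e^{-G}(1+\eta e^\alpha)\Phi$.

*Case (R1), $x\notin K$.* The masses $m'(C)$ are independent, with means $m(C)$. For a non-terminal cell, $m'(C)\le e^\alpha$, so (1) gives
$$\mathbb E_x\big[m'(C)^{1+\gamma}(1+\eta m'(C))\big]\le(1+\eta e^\alpha)\,e^\zeta\,m(C)^{1+\gamma}.$$
Expanding $V'$ term by term, we obtain
$$\mathbb E_x\Big[V'\prod_C(1+\eta m'(C))\Big]\le(1+\eta e^\alpha)\,e^\zeta\,V\prod_C(1+\eta m(C)).$$
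The variable $y'$ is independent of the masses. By (1) and $y^{-\sigma}\le y^{\sigma-1}$,
$$\mathbb E_x\big[y'^{\,\sigma-1}+\eta y'^{\,-\sigma}\big]\le\big(e^{\psi(\sigma)-\psi(1)}+\eta e^\alpha\big)y^{\sigma-1}.$$
Condition (A2) says that $\zeta+\psi(\sigma)-\psi(1)\le-G$, which gives (12).

*Case (R2).* Let $p\in\{\sigma,1-\sigma\}$. The expectation of $(y'/y)^p$ when $x\in K$, and that of $(y'/y)^{-p}$ when $x\notin K$, both equal
$$\frac{e^{p\alpha}+e^{(1-p)\alpha}}{1+e^\alpha}=\frac{\cosh((1-2\sigma)\alpha/2)}{\cosh(\alpha/2)}.$$
By (A1), this is at most $e^{-G}$. The masses do not change. When $x\in K$, the remaining constant term satisfies $\eta\le\eta y^\sigma$, because $y>1$. So (12) holds here too.

**Step 3: the updates.** Consider in (U1) the splitting of a cell of mass $m\in(1,e^\alpha]$ that does not contain $x$. Since $2/\lambda=e^{-\delta}$, we have $(1+\eta m/\lambda)^2\le1+\eta m$ for small $\eta$. Before the splitting, the contribution of the cell to $V$, divided by $\lambda_1^{\gamma\ell(C)}$, is at least $m^{1+\gamma}$. Afterwards it is at most
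$$2\lambda_1^\gamma\big(\eta+\lambda^{-1-\gamma}m^{1+\gamma}\big)\le\big(2\lambda_1^\gamma\eta+e^{-(1-\gamma)\delta}\big)m^{1+\gamma}\le m^{1+\gamma}$$
for small $\eta$. Such a splitting does not increase $\Phi$.

Splitting $C_x$ leaves $w(C_x)$ unchanged and creates one new factor, which is at most $1+\eta e^\alpha$. This happens at most $\lceil\alpha/\log2\rceil$ times in a round. Thus (U1) multiplies the potential by at most $1+O(\eta)$.

A frame deleted in (U2) has $\Phi\ge1$. If $x\notin K$, this is (11). If $x\in K$, then (10) and the deletion rule give
$$\Phi\ge A^{-1}\lambda_1^{-\rho\ell^*}\eta\,y^{1-\sigma}\ge\eta H/A=1.$$
So (U2) does not increase the potential.

In (U3), let $C$ be the selected cell, of mass $m\in(M,e^\alpha M]$. If $x\in C$, resetting the mass and adding the new frame multiply the potential by at most $m^\rho\cdot3/A\le1$. If $x\notin C$, recall that $V$ does not depend on terminal masses. The potential is then multiplied by at most
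$$\frac{1+\eta}{1+\eta m}\cdot8B\le\frac{16B}{\eta M}\le1 .$$

Combining these bounds with (12), we can fix $\eta$ so that $\mathbb E_x[\Psi_{t+1}\mid Z_0,\dots,Z_t]\le e^{-G+\delta}\Psi_t$. Therefore
$$\mathbb E_x[\Psi_n]\le e^{-n(G-\delta)}.\tag{13}$$

**Step 4: conclusion.** Number the frames from $0$, starting at the bottom. Their roots are nested, and the root of frame $j$ has $|K|=jk$. After $n$ rounds, let $j$ be the last frame whose root contains $x$. This root contains both $\bar S$ and $\widehat S$.

By (10) and (9), each of the frames $0,\dots,j$ has
$$\Phi\ge H^{-1}\lambda_1^{-\rho k}\ge(2e^{3\delta})^{-\rho k}.$$
Together with (11), this gives $\Psi_n\ge(2e^{3\delta})^{-\rho k(j+1)}$. Hence $2^{-\rho jk}\le2^{\rho k}\Psi_n^{\vartheta}$, where $\vartheta=\log2/(\log2+3\delta)<1$. By (4), (13) and Jensen's inequality,
$$\mathbb E_x|\bar S-\widehat S|^2\le16d\,2^{\rho k}R^2e^{-n\vartheta(G-\delta)}.$$
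The constants $\eta,M,H,k$ do not depend on $x$, $n$ or $R$.

Now take $R=e^{\delta n}$, with $\delta$ so small that $\vartheta(G-\delta)-2\delta>g$. For every $p>0$,
$$\mathbb E|S-\bar S|^2\le R^{-p}\,\mathbb E|S|^{2+p}.\tag{14}$$
Choosing $p>g/\delta$ and using (2) completes the proof. ∎

### 4.5 Proof of Theorems 1 and 2

The upper bounds on the exponents follow from Proposition 1, with $g=nG_{\rm sym}(\alpha)$ and $g=nG_{\max}(\alpha)$ respectively.

For $c=1/2$, every release of the protocol is symmetric. Lemma 2 and Proposition 2 then give Theorem 1. The formula for $d=1$ follows from $\cosh3t=\cosh^3t\,(1+3\tanh^2t)$.

For any $\alpha$, Lemma 2 provides an admissible $c\in(c^*,1/2)$, and $G(\alpha,c)>G_{\rm sym}(\alpha)$ by Lemma 1. If $\alpha\le1$, we may take $c=c^*$. Proposition 2 now gives Theorem 2. ∎

### 4.6 Proof of Theorem 3

**Point 1.** The ratio $G_{\rm sym}(\alpha)/\alpha$ is continuous and tends to $0$ at $0$ and at $\infty$. It therefore attains its maximum at some $\alpha^*$. Along every transcript, $\sum_tG_{\rm sym}(\alpha_t)\le\kappa_d\beta$, so Proposition 1 bounds the exponent by $\kappa_d$. Theorem 1, with $\lfloor\beta/\alpha^*\rfloor$ releases of level $\alpha^*$, shows that this value is attained.

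**Point 2.** Proposition 1 with one release and Lemma 1 bound the exponent over all mechanisms of level $\beta$ by $1-\tau=2/(d+2)$. It remains to attain this value with symmetric releases. We use a cycle of Wald's sequential tests.

Let $\beta\ge2$ and $b=\lfloor\beta\rfloor$. Divide $[-R,R]^d$ into $N=\lceil e^{\beta/(d+2)}\rceil^d$ equal cubes $C_1,\dots,C_N$, and examine them in cyclic order. To examine $C_i$, repeat the binomial mechanism of level $1$ for $C_i$, counting $+1$ for "yes" and $-1$ for "no". If the count of this examination reaches $-1$, move to the next cube. If it reaches $b-1$, accept $C_i$ and stop.

Each examination ends almost surely, and it ends in acceptance with probability at least $(1+e)^{-(b-1)}$. We may therefore truncate the protocol at a deterministic time so that, for every input, the probability of accepting no cube is at most $e^{-\beta}$.

Let $Y_i$ be the total count of $C_i$ over all its examinations. The likelihood of a transcript for an input in $C_i$ is $e^{Y_i}$ times a factor that does not depend on $i$. During the $l$-th cycle, all the $Y_i$ lie in $[-l,-l+b]$. The transcript therefore has level $b\le\beta$.

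When $C_i$ is accepted, $Y_i-Y_j\ge b-1$ for every $j\ne i$. Summing over the transcripts that accept $C_i$, we see that an input in $C_j$ leads to the acceptance of $C_i$ with probability at most $e^{1-b}\le e^{2-\beta}$.

Let $\widehat S$ be the centre of the accepted cube, or $0$ if there is none. Then
$$\mathbb E|\bar S-\widehat S|^2\le4dR^2\big(N^{-2/d}+Ne^{2-\beta}+e^{-\beta}\big)=O\big(R^2e^{-2\beta/(d+2)}\big).$$
Take $R=e^{\delta\beta}$, apply (14) with $p$ large, and let $\delta\to0$. ∎
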